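# Deep Sine Time Warps of Width at Least Two Match Free-Knot Splines up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized convolutional dictionary learning (PerCDL) represents each individual's pattern as a time warp of a pattern shared by the population. The warp is a composition of $D$ residual layers, each made of $W$ sine functions with coefficients in the unit $\ell_1$ ball. We determine what this family can express on a grid of $L$ points at accuracy $\varepsilon$. If $W\ge2$ and $D$ is at least polylogarithmic in $L/\varepsilon$, it is equivalent, up to polylogarithmic factors in size, to the monotone splines with free knots, free degrees and $DW$ coefficients. The equivalence holds warp by warp and needs no smoothness. In this range depth and width are therefore interchangeable, whereas at $W=1$ no depth is universal. We deduce sharp approximation exponents, an entropy bound nearly linear in $DW$, and an oracle inequality for global minimizers of the box-constrained PerCDL objective under Gaussian noise, with unknown atoms, activations and warps.

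## 1 INTRODUCTION

Time warping is the standard model for a pattern that different people execute at different speeds. Personalized Convolutional Dictionary Learning (PerCDL; Roques et al., 2025) builds it into dictionary learning. A population shares a few atoms, such as a gait cycle or a heartbeat, and each recording consists of warped copies of them. Following Celledoni et al. (2023), each warp is a composition of $D$ layers with $W$ sine modes, and so has $M=DW$ parameters.

The pair $(D,W)$ decides which individual differences the method can detect, how much it overfits, and what it costs. Roques et al. associate depth with global dilation and width with a frequency cut-off. They also observe in a grid search that deeper warps are less sensitive to width. Their convergence theorem does not address this choice, because it takes the true warps to be known members of the family.

Elementary arguments leave a wide gap. The layers are not closed under inversion, so a narrow network might be no better than a low-order numerical integrator. The $\ell_1$ constraint might waste most of a wide layer. In the other direction, slopes can reach $2^D$, so counting parameters only bounds the metric entropy by about $D^2W$. For ReLU networks, such an extra factor of depth really occurs (Yarotsky, 2018).

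We close this gap up to polylogarithmic factors by identifying deep warps with a classical approximation family.

- We prove that every deep warp is close on the sampling grid to a monotone free-knot spline with nearly $DW$ coefficients. Conversely, every such spline is reproduced with nearly as few parameters, for any width $W\ge2$ and at least polylogarithmic depth (Theorem 1).
- We show that the width threshold is exact: at $W=1$, no depth is universal (Proposition 2).
- We bound the entropy by $DW$ up to logarithms. For $W\ge2$ and at least polylogarithmic depth, we show that the approximation rate for Hölder warps of order $r\ge1$ is $(DW)^{-r}$, again up to logarithms (Corollaries 3 and 4).
- We bound the error of global minimizers of PerCDL under Gaussian noise, box constraints and non-overlapping atoms, with arbitrary unknown warps (Theorem 5). For one Lipschitz atom, known activations and Hölder warps, the resulting cost of personalization is minimax optimal up to logarithms (Corollary 6).

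## 2 DEEP TIME WARPS

**Notations.** A *warp* is a continuous nondecreasing map of $[0,1]$ onto itself. For $L\ge2$, let $\|g\|_L=\max_{0\le i\le L}|g(i/L)|$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1 Transformation Function

A *layer of width $W$* is a warp
$$t\mapsto t+\sum_{w=1}^W a_w\frac{\sin(w\pi t)}{w\pi},\qquad \sum_{w=1}^W|a_w|\le1 .$$
Let $\Psi_{D,W}$ be the set of compositions of $D$ such layers. This is exactly the family used by PerCDL. It increases with both $D$ and $W$.

The *size* of a piecewise polynomial is the sum over its pieces of the degree plus one. Let $\mathcal S_n$ be the set of piecewise polynomial warps of size at most $n$. Knots and degrees are unrestricted. Linear interpolation shows that every warp agrees on the grid with an element of $\mathcal S_{2L}$.

### 2.2 Equivalence with Splines

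**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, $0<\varepsilon\le1/2$ and $\ell=\log(L/\varepsilon)$.*

*(a) For all $D,W\ge1$ and $\psi\in\Psi_{D,W}$, there is $g\in\mathcal S_n$ with $n\le C\,DW\ell^2$ and $\|\psi-g\|_L\le\varepsilon$.*

*(b) If $W\ge2$ and $D\ge C(1+n/W)\,\ell^C$, then for every $g\in\mathcal S_n$ there is $\psi\in\Psi_{D,W}$ with $\|\psi-g\|_L\le\varepsilon$.*

Neither part assumes an upper or lower bound on slopes. Some depth is necessary in (b), however large the width. Indeed, layers are 2-Lipschitz, while a spline can climb from 0 to 1 within one grid cell. The condition on the width is also necessary.

**Proposition 2.** *For every $D$, each element of $\Psi_{D,1}$ is at uniform distance at least $1/(2\pi)$ from the width-two layer $t+\sin(2\pi t)/(2\pi)$.*

**Ideas of the Proof.** Part (a) uses cross-ratios to show that the singularities of successive layers add up instead of multiplying. Part (b) rests on two constructions.

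- Width-two layers reach polynomial accuracy on a complex strip. A fixed-point argument then makes the low Fourier modes exact, which gives exponential accuracy on the real line.
- A wide network runs many narrow networks in parallel, one in each cell of a partition. It first contracts all the cells, so that the cell-dependent instructions fit within the $\ell_1$ budget.

Complete proofs are given in the appendices.

### 2.3 Depth, Width and Approximation Rates

**Corollary 3.** *In the notation of Theorem 1:*

*(a) If $W'\ge2$ and $D'\ge C(1+DW/W')\ell^C$, then every element of $\Psi_{D,W}$ is within $\varepsilon$ of $\Psi_{D',W'}$ in $\|\cdot\|_L$.*

*(b) For all $D,W$, the set $\Psi_{D,W}$ has an $\varepsilon$-net for $\|\cdot\|_L$ whose log-cardinality is at most $C\,DW\ell^3$.*

Fix $r\ge1$ and $B>0$. Let $\mathcal H^r$ be the set of warps $\psi$ such that $\psi-\mathrm{Id}$ has Hölder norm of order $r$ at most $B$.

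**Corollary 4.** *Let $W\ge2$ and $M=DW$. With constants depending on $r$ and $B$, if $D\ge C(\log M)^C$, then*
$$\frac{c}{M^{r}(\log M)^{3r}}\le\sup_{g\in\mathcal H^r}\ \inf_{\psi\in\Psi_{D,W}}\|g-\psi\|_\infty\le\frac{C(\log M)^{C}}{M^{r}} .$$
*If a warp is analytic on $[0,1]$ with positive derivative, its uniform distance to $\Psi_{D,2}$ is at most $\exp(-D^{c})$ for all large $D$.*

Thus $W$ is not a frequency cut-off. Two modes resolve arbitrarily fine detail, at nearly the same cost in parameters as any larger number of modes.

### 2.4 Theoretical Guarantees: Toward Optimal Personalization

**Theoretical Setup.** There are $S$ recordings of length $N$ with $P$ channels, and $K$ atoms of length $L\le N$. Put $T=SKNP$. For an atom $\phi$, let $\tilde\phi$ be its piecewise linear interpolant at the times $i/L$, taken constant on $[0,1/L]$. Its warped version is $\mathcal T_\psi\phi=(\tilde\phi(\psi(i/L)))_{1\le i\le L}$. Activations $Z$, atoms $\Phi$ and warps $A=(\psi_k^s)$ define the reconstruction
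$$X(Z,\Phi,A)=\Big(\sum_{k=1}^K z_k^s*\mathcal T_{\psi_k^s}\phi_k\Big)_{1\le s\le S}.$$
Call $(Z,\Phi)$ *admissible* if the activations lie in $[0,1]$, the entries of the atoms lie in $[-1,1]$, and occurrences do not overlap. These box constraints replace the unit-norm convention of Roques et al.

**H1.** *The data are $Y=X_*+\sigma\xi$, where $X_*=X(Z_*,\Phi_*,A_*)$, the entries of $\xi$ are independent standard Gaussians, and $\sigma\ge1/T$.*

**H2.** *The pair $(Z_*,\Phi_*)$ is admissible, and each $\tilde\phi_{*k}$ is $\Lambda$-Lipschitz for the Euclidean norm.*

The true warps $\psi_{*k}^s$ are arbitrary. Let $p_k^s$ be the number of occurrences of atom $k$ in recording $s$, and set $E_n(\psi)=\inf_{g\in\mathcal S_n}\|\psi-g\|_L$. Let $\hat X$ be the reconstruction at a global minimizer of the PerCDL objective
$$\|Y-X(Z,\Phi,A)\|_2^2+\lambda\|Z\|_0$$
over admissible $(Z,\Phi)$ and warps in $\Psi_{D,W}$.

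**Theorem 5.** *Assume H1 and H2. Let $n,W\ge2$, $D\ge C(1+n/W)(\log T)^C$ and $\lambda\ge C\sigma^2\log T$. With probability at least $1-1/T$,*
$$\|\hat X-X_*\|_2^2\le C\Big[\Lambda^2L\sum_{s,k}p_k^s\,E_n(\psi_{*k}^s)^2+\sigma^2SK\,DW(\log T)^3+\sigma^2KLP\log T+\lambda\|Z_*\|_0\Big].$$
*If $Z$ is held fixed at $Z_*$, the last term can be removed.*

Now take the setting of the theorem of Roques et al.: one atom, and known activations of amplitude one, with $p\ge1$ occurrences per individual. Here the atom and the warps are both unknown. Write $\phi_*^s$ and $\hat\phi^s$ for the true and fitted personalized atoms.

**Corollary 6.** *In this setting, assume H1 and H2, with $L\ge8$, $\Lambda\ge1$ and all true warps in $\mathcal H^r$. Put $n=\min\{\lceil(pL)^{1/(2r+1)}\rceil,2L\}$. Take any width $2\le W\le n$ and the least depth allowed by Theorem 5. With constants depending on $r,B,\Lambda,\sigma$,*
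$$\mathbb E\,\frac1{SL}\sum_{s=1}^S\|\hat\phi^s-\phi_*^s\|_2^2\le C(\log T)^C\Big[\frac P{Sp}+\min\Big\{(pL)^{-\frac{2r}{2r+1}},\frac1p\Big\}\Big].$$
*Every estimator has worst-case risk at least a constant times the second term in the brackets, even if the common atom is known. For completely arbitrary warps, the upper bound holds with $r=1$.*

The first term is the cost of learning the shared atom from the whole population. The second is the cost of personalization. Averaging each individual's occurrences separately has risk $\sigma^2P/p$.

## 3 DISCUSSION

### 3.1 Related Works

Celledoni et al. (2023) prove universality for compositions of maps $\mathrm{Id}+f$ when $f$ ranges over an infinite-dimensional set. They do not analyze the restriction to a finite basis. Agrachev and Sarychev (2022) use Lie brackets to show that the fields $1,\sin t,\sin2t$ approximately generate the orientation-preserving diffeomorphisms of the circle. This is the closest antecedent of universality at width two, but it gives no rate. Li et al. (2023) and Cheng et al. (2026) quantify approximation by flows through the time horizon, which does not bound the number of layers. Álvarez-López et al. (2024) study a depth–width trade-off for interpolation by ReLU neural ODEs.

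Daubechies et al. (2022) show that ReLU networks reproduce free-knot linear splines with a comparable number of parameters. Their construction stores partial sums in extra channels, which a warp does not have. For ReLU networks the analogue of Theorem 1(a) fails (Telgarsky, 2016; Yarotsky, 2018).

Polylogarithmic compilation from a few generators recalls the Solovay–Kitaev theorem (Dawson and Nielsen, 2006) and its inverse-free form (Bouland and Giurgica-Tiron, 2021). Those results concern finite-dimensional groups, and we do not use their recursion.

Several of our tools come from elsewhere. Cross-ratio estimates are from one-dimensional dynamics (Świątek, 1988; de Melo and van Strien, 1993). Decomposition into analytic pieces follows Yomdin (2008). Making a finite-dimensional projection exact by a topological argument is familiar in control theory (Agrachev and Sarychev, 2005). Rescaling a map by conjugation is standard in the study of distortion elements (Calegari and Freedman, 2006). The passage from entropy to least-squares risk is classical (van de Geer, 2000).

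### 3.2 Conclusion

Once the width is at least two and the depth is at least polylogarithmic, the power of a deep sine warp is determined by $DW$, up to polylogarithmic factors.

The exponent of the logarithm in Theorem 1(b) is large, so the theorem does not rank the small architectures used in practice. The statistical results concern global minimizers, and we do not show that gradient descent finds one. They also concern reconstructions and personalized atoms. They make no claim about the common atom, whose time axis is not fixed when the warps are arbitrary.

## A FROM DEEP WARPS TO SPLINES

### A.1 Conventions

In Appendices A and B, time is rescaled to $[0,\pi]$. A layer is then $t+\sum_w a_w\sin(wt)/w$, and the grid step is $\pi/L$. Each warp $g$ is extended to $\mathbb R$ so that $g-\mathrm{Id}$ is odd and $2\pi$-periodic. It suffices to prove Theorem 1 with error $C\varepsilon$.

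A warp $g$ is *tame* on an interval $I$ if $g'|_I$ extends holomorphically to the disc of radius $|I|$ about the midpoint of $I$, and
$$|g'(z)-g'(z')|\le\tfrac12|g'(z')|$$
for all $z,z'$ in that disc. Affine maps, including constants, are tame. Tameness passes to subintervals. It holds whenever $\log g'$ has oscillation at most $1/3$ on the disc.

For $\zeta\in\mathbb C$, put $\nu_\zeta(I)=\int_I|t-\zeta|^{-1}dt$. Some point of $I$ is at distance at least $|I|/\nu_\zeta(I)$ from $\zeta$. Hence, if $\nu_\zeta(I)\le1/8$,
$$|z-\zeta|^{-1}\le2\nu_\zeta(I)/|I|\quad\text{whenever }\operatorname{dist}(z,I)\le3|I|. \tag{1}$$

### A.2 The Contribution of One Zero

For nonreal $\zeta$ and $J=[x,y]$, define
$$\delta_\zeta(J)=\frac1{|J|}\int_J\log|t-\zeta|\,dt-\frac12\log\big(|x-\zeta|\,|y-\zeta|\big).$$
Write $\delta^+_\zeta$ and $\delta^-_\zeta$ for its positive and negative parts.

**Lemma 7.** *(i) If $\operatorname{Re}\zeta$ is not interior to $J$, then $\nu_\zeta(J)\le2\delta_\zeta(J)+C$. (ii) For any family of intervals with disjoint interiors, $\sum_J\delta^-_\zeta(J)\le C$.*

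*Proof.* Let $R=\max(|x-\zeta|,|y-\zeta|)$. If $R\ge2|J|$, then $|t-\zeta|\ge R/2$ on $J$. Otherwise, the mean of $\log|t-\zeta|$ over $J$ is at least $\log(|J|/2)-1$. In both cases the mean is at least $\log R-C$, so
$$\delta_\zeta(J)\ge\frac12\Big|\log\frac{|y-\zeta|}{|x-\zeta|}\Big|-C. \tag{2}$$

Write $\zeta=u+i\eta$. If $u\le x$, then
$$\nu_\zeta(J)=\log\frac{y-u+|y-\zeta|}{x-u+|x-\zeta|}\le\log\frac{2|y-\zeta|}{|x-\zeta|}.$$
The case $u\ge y$ is symmetric. This proves (i).

The function $\log|t-\zeta|$ is concave on each side of $[u-|\eta|,u+|\eta|]$, so $\delta_\zeta(J)\ge0$ for intervals lying on one side. The function is $1/|\eta|$-Lipschitz, so the intervals contained in that segment contribute at most 2 in total. At most two intervals remain, and (2) applies to them. This proves (ii). ∎

### A.3 Proof of Theorem 1(a)

If $DW>L$, use linear interpolation. Otherwise, write $\psi=g_D\circ\dots\circ g_1$ and $\psi_d=g_d\circ\dots\circ g_1$, with $\psi_0=\mathrm{Id}$. Shrinking the coefficients slightly, we may assume that every $g_d'$ is positive. For an interval $J$, put $J_d=\psi_{d-1}(J)$.

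Let $\mathcal Z_d$ be the zeros of $g_d'$ with real part in $[-\pi/2,3\pi/2)$, counted with multiplicity. There are at most $2W$, and $g_d'(z)$ is a constant multiple of $\prod_{\zeta\in\mathcal Z_d}\sin((z-\zeta)/2)$. The function $\frac12\cot(z/2)-1/z$ is bounded for $|\operatorname{Re}z|\le7\pi/4$. Therefore
$$\frac{g_d''(z)}{g_d'(z)}=\sum_{\zeta\in\mathcal Z_d}\frac1{z-\zeta}+O(W),\qquad-\frac\pi4\le\operatorname{Re}z\le\frac{5\pi}4. \tag{3}$$

**Step 1: A cross-ratio inequality.** For $J=[x,y]$, let
$$\Delta(g,J)=\log\frac{|g(J)|}{|J|\sqrt{g'(x)g'(y)}}.$$
The chain rule gives $\Delta(\psi,J)=\sum_d\Delta(g_d,J_d)$. By Jensen's inequality, $\log(|g_d(J_d)|/|J_d|)$ is at least the mean of $\log g_d'$ on $J_d$. Together with (3), this gives
$$\Delta(\psi,J)\ge\sum_d\Big(\sum_{\zeta\in\mathcal Z_d}\delta_\zeta(J_d)-CW|J_d|\Big). \tag{4}$$

**Step 2: Summation over a tree.** Cut $[0,\pi]$ at all points $\psi_{d-1}^{-1}(\operatorname{Re}\zeta)$, $\zeta\in\mathcal Z_d$, that lie in it. Make the resulting intervals, in order, the leaves of a balanced binary tree, and identify each node with the union of its leaves. The tree has $O(DW)$ nodes and $O(\ell)$ levels.

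For a node $J$, let $J^*$ be the convex hull of $J\cap\{\psi'\ge\varepsilon\}$. Call $J$ *active* if $|J^*|\ge\pi/L$. Ancestors of active nodes are active. Every active node satisfies $\Delta(\psi,J^*)\le\ell$.

At a fixed level and for a fixed $d$, the intervals $J_d^*=\psi_{d-1}(J^*)$ have disjoint interiors. Sum (4) over the active nodes, and apply Lemma 7(ii) at each level. We obtain
$$\sum_{J\text{ active}}\ \sum_d\sum_{\zeta\in\mathcal Z_d}\delta_\zeta^+(J_d^*)\le CDW\ell. \tag{5}$$

Fix $d$ and $\zeta\in\mathcal Z_d$. The corresponding cut divides the leaves into a left and a right block, one of which may be empty. Each block is a union of $O(\ell)$ nodes with disjoint interiors. Lemma 7(i) applies to $J_d^*$ for each active node $J$ among them. Every active leaf $I$ satisfies $I^*\subset J^*$ for one of these nodes. Hence
$$\sum_{I\text{ active leaf}}\nu_\zeta(I_d^*)\le C\ell+2\sum_{J\text{ active}}\delta_\zeta^+(J_d^*).$$

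Define the atomless measure
$$\nu(I)=\sum_d\Big(W|I_d|+\sum_{\zeta\in\mathcal Z_d}\nu_\zeta(I_d)\Big).$$
By (5), the hulls of the active leaves have total $\nu$-mass at most $CDW\ell$. Cut them into $O(DW\ell)$ intervals of mass at most $c_0$, a small absolute constant.

**Step 3: These intervals are tame.** Let $I$ be one of them, and let $U$ be its disc. Suppose that $\log\psi_{d-1}'$ has oscillation at most $1/3$ on $U$. Then $\psi_{d-1}(U)$ lies in a disc of radius $2|I_d|$ centered on $I_d$. By (1) and (3), the oscillation of $\log g_d'$ on that disc is at most
$$C\Big(W|I_d|+\sum_{\zeta\in\mathcal Z_d}\nu_\zeta(I_d)\Big).$$
These bounds sum over $d$ to at most $Cc_0\le1/3$. Induction on $d$ shows that $\psi$ is tame on $I$.

**Step 4: The spline.** On each tame interval, take the Taylor polynomial of $\psi'$ of degree $\lceil C\ell\rceil$ at the midpoint. Its relative error on the interval is at most $\varepsilon$, so it is positive there. Integrate it and rescale to match $\psi$ at both endpoints.

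The rest of $[0,\pi]$ consists of $O(DW)$ intervals. Each either has $\psi'\le\varepsilon$ throughout or is shorter than a grid step. In the first case, use the chord. In the second, interpolate linearly through the endpoints and the grid point inside, if there is one.

The resulting warp has size $O(DW\ell^2)$ and grid error $O(\varepsilon)$. ∎

## B FROM SPLINES TO DEEP WARPS

Throughout, $q$ is an integer larger than a suitable absolute constant. Let $e_w(t)=\sin wt$, and let $V_q$ be the real span of $e_1,\dots,e_q$. Write $\exp(\alpha e_w)$ for the time-$\alpha$ flow of $\dot t=e_w(t)$. A *basic flow* is such a map with $w\in\{1,2\}$ and $|\alpha|\le1$. Distances are uniform on $\mathbb R$ unless a complex domain is specified.

If each factor of $g_k\circ\dots\circ g_1$ is changed by at most $\eta$, the composition changes by at most
$$\eta\sum_{i=1}^k\operatorname{Lip}(g_k\circ\dots\circ g_{i+1}). \tag{6}$$
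Only the Lipschitz constants of the original maps enter this bound.

Fix an even smooth cutoff $\kappa$, supported in $(-1,1)$, equal to 1 on $[-1/2,1/2]$, and nonincreasing on $[0,\infty)$. Choose it in the Gevrey class, so that $|\kappa^{(j)}|\le(Cj)^{2j}$ for $j\ge1$.

### B.1 Exponential Accuracy at Width Two

**Lemma 8.** *There is $C$ such that, if $v\in V_q$ and $\|v\|_\infty\le q^{-C}$, then $\mathrm{Id}+v$ is within $e^{-q}$ of a composition of at most $q^C$ layers of width two. The same holds with basic flows in place of layers.*

*Proof.* Put
$$Q=2q^2,\qquad\Omega_j=\{|\operatorname{Im}t|\le1/q+j/Q\},\qquad\varrho=e^{-1/q-5/Q}.$$
For $u=\sum_wu_we_w\in V_Q$, let $|u|_*=\max_w|u_w|e^{w/q}$.

We use the following consequence of Koebe's theorems.

**(K)** *Suppose that $F$ is holomorphic and injective on $\Omega_{j+1}$, where $0\le j\le3$, and that $q^{-C}\le F'\le q^C$ on $\mathbb R$. For $t\in\Omega_j$, the set $F(\Omega_{j+1})$ contains a disc of radius $q^{-C'}$ about $F(t)$, on which the first two derivatives of $F^{-1}$ are at most $q^{C'}$.*

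Indeed, the distortion theorem on the largest disc in $\Omega_{j+1}$ centered at $\operatorname{Re}t$ bounds $|F'(t)|$ above and below by powers of $q$. The one-quarter theorem on the disc of radius $1/Q$ about $t$, followed by Cauchy's estimates, then gives (K).

**Step 1: A change of variable that is controlled on the strip.** For real $\vartheta$, set
$$\gamma=\frac{1+\varrho^2}{1-\varrho^2},\qquad b=\frac{2\varrho\cos\vartheta}{1+\varrho^2}.$$
Then $1\le\gamma\sqrt{1-b^2}\le\gamma\le Cq$. Define a warp $H=H_\vartheta$ by
$$\cot H(t)=\gamma\,\frac{\cos t-b}{\sin t}. \tag{7}$$

The flow of $e_1$ for time $\operatorname{artanh}b$ sends $\cos t$ to $(\cos t-b)/(1-b\cos t)$. The flow of $e_2$ for time $\tau$ multiplies $\cot t$ by $e^{-2\tau}$. Thus $H$ is the first flow followed by the second, with $e^{-2\tau}=\gamma\sqrt{1-b^2}$. Both times are $O(\log q)$.

With $z=e^{it}$ and $z_0=\varrho e^{i\vartheta}$, equation (7) reads
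$$e^{2iH(t)}=\frac{(z-z_0)(z-\bar z_0)}{(1-z_0z)(1-\bar z_0z)}. \tag{8}$$
Every intermediate map along the two flows has the form (7), with parameters satisfying $(1-b_*^2)^{-1/2}\le\gamma_*\le\gamma$. It therefore has the form (8), with $z_0$ replaced by a point of modulus at most $\varrho$.

For $t\in\Omega_4$, all four factors in (8) then have modulus between $c/Q$ and $C$. A complex trajectory can blow up only if its imaginary part is unbounded. Hence the trajectories starting in $\Omega_4$ exist throughout and stay in
$$\Omega^+=\{|\operatorname{Im}t|\le\log(CQ)\}.$$
Flow maps are injective, so (K) applies to $H$.

**Step 2: Fields containing every frequency.** Let $\mu=\gamma^2(1-b^2)-1$, and define
$$F_\vartheta(t)=\sin t\cos t\,(1+\mu\sin^2t),\qquad G_\vartheta=\frac{F_\vartheta\circ H}{H'}.$$
Write $x=\cos t$, $y=\cot H$ and $U(x)=1-x^2+\gamma^2(x-b)^2$. Then
$$y'=-\gamma\,\frac{1-bx}{\sin^2t},\qquad1+y^2=\frac{U(x)}{1-x^2},\qquad U(x)+\mu(1-x^2)=\gamma^2(1-bx)^2.$$
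Consequently,
$$G_\vartheta=-\frac y{y'}\Big(1+\frac\mu{1+y^2}\Big)=\sin t\,\frac{\gamma^2(x-b)(1-bx)}{U(x)}=\sin t\cos t+\sin^3t\,\frac{U'(x)}{2U(x)}.$$
For real $t$, $U(\cos t)$ is a constant multiple of $|1-z_0e^{it}|^2|1-\bar z_0e^{it}|^2$. Differentiating the Fourier series of its logarithm gives
$$G_\vartheta(t)=\sin t\cos t-2\sin^2t\sum_{w\ge1}\varrho^w\cos(w\vartheta)\sin wt. \tag{9}$$
This identity extends to $\Omega_4$, where $G_\vartheta$ and $G_\vartheta'$ are at most $q^C$.

**Step 3: Short motions along these fields.** With $[f,g]=fg'-gf'$, we have $[e_1,[e_1,e_2]]=-4\sin^3t\cos t$. The corresponding double group commutator of $\exp(he_1)$ and $\exp(he_2)$ consists of ten flows. On $\Omega^+$, it equals
$$t-4h^3\sin^3t\cos t+O(q^C|h|^4).$$
The remainder bound is Cauchy's estimate in $h$. It applies because, for complex $|h|\le cq^{-4}$, all ten flows are defined and move these points by at most 1 in total.

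For real $\alpha$ with $|\alpha|\le q^{-C}$, take the real cube root $h=-(\alpha\mu/4)^{1/3}$, and compose with $\exp(\alpha e_2/2)$. On $\Omega^+$, the resulting map is
$$\Gamma_{\vartheta,\alpha}=\mathrm{Id}+\alpha F_\vartheta+O(q^C|\alpha|^{4/3}).$$
By (K), it sends $H(\Omega_3)$ into $H(\Omega_4)$. We can therefore run the two flows of $H$ backwards, staying in $\Omega^+$. This yields
$$H^{-1}\circ\Gamma_{\vartheta,\alpha}\circ H=\mathrm{Id}+\alpha G_\vartheta+O(q^C|\alpha|^{4/3})\quad\text{on }\Omega_3. \tag{10}$$
All flow times depend continuously on $\alpha$.

**Step 4: Polynomial accuracy on the strip.** Given $u\in V_Q$, put $d_w=-4\sum_{j\ge1}j\,u_{w+2j}$. The identity $4\sin^2t\,e_w=2e_w-e_{w+2}-e_{w-2}$ shows that
$$u=\beta_1e_1+\beta_2e_2+\sin^2t\sum_{w=1}^{Q-2}d_we_w.$$
Here $\beta_1,\beta_2$ and $d_w\varrho^{-w}$ are linear in $u$ and have modulus at most $q^C|u|_*$.

Let $\vartheta_j=2\pi j/Q^2$ for $1\le j\le Q^2$, and set
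$$\alpha_j=-Q^{-2}\sum_wd_w\varrho^{-w}\cos(w\vartheta_j).$$
Discrete orthogonality in (9) gives, on $\Omega_3$,
$$u=\beta_1e_1+\beta_2e_2+\sum_j\alpha_jG_{\vartheta_j}+O(q^Ce^{-Q}|u|_*).$$
The error comes from the aliased frequencies $w\ge Q^2-Q$, for which $\varrho^w|\sin wt|\le e^{-2w/Q}$.

Let $f_u$ be the composition of $\exp(\beta_1e_1)$, $\exp(\beta_2e_2)$ and the maps (10) with parameters $(\vartheta_j,\alpha_j)$. Take $\delta=q^{-C_1}$ with $C_1$ large. If $|u|_*\le\delta$, points of $\Omega_2$ lie in $\Omega_3$ after each of these factors, and
$$|f_u-\mathrm{Id}-u|\le q^C(\delta^{4/3}+e^{-Q}\delta)\le\delta/16\quad\text{on }\Omega_2.$$

**Step 5: Replacing flows by layers.** The map $f_u$ consists of at most $q^C$ flows $\exp(\tau e_w)$, with $w\le2$ and $|\tau|\le C\log q$. Every intermediate map is injective on $\Omega_2$, has values within distance 2 of $\Omega^+$, and has real derivative between $q^{-C}$ and $q^C$. Thus (K) applies to all of them.

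Replace each flow by $R$ copies of $\mathrm{Id}+(\tau/R)e_w$, where $R$ is a large power of $q$. These are layers of width two. Call their composition $\tilde f_u$. Near $\Omega^+$, each layer differs from the corresponding exact step by at most $q^C/R^2$.

Start at $t_0\in\Omega_0$. Write the point reached after $k$ layers as the image of some $t_k$ under the first $k$ exact steps. By (K), as long as $t_k\in\Omega_1$, the point $t_{k+1}$ exists and $|t_{k+1}-t_k|\le q^C/R^2$. There are at most $q^CR$ steps, so the total drift is at most $q^C/R$, and $t_k$ never leaves $\Omega_1$. For $R$ large enough,
$$|\tilde f_u-\mathrm{Id}-u|\le\delta/8\quad\text{on }\Omega_0. \tag{11}$$

**Step 6: Making the low modes exact.** The error $\mathcal E(u)=\tilde f_u-\mathrm{Id}-u$ is odd, periodic, holomorphic and real on $\mathbb R$. It depends continuously on $u$. By (11) and a contour shift, its $w$-th sine coefficient is at most $(\delta/4)e^{-w/q}$ in modulus.

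Let $\Pi$ be Fourier truncation to $V_Q$. The hypothesis, with a large enough exponent, gives $|v|_*\le\delta/2$. Hence $u\mapsto v-\Pi\mathcal E(u)$ maps the ball $\{|u|_*\le\delta\}$ into itself. Brouwer's theorem provides a fixed point $u$. At this point,
$$\|\tilde f_u-\mathrm{Id}-v\|_\infty=\|\mathcal E(u)-\Pi\mathcal E(u)\|_\infty\le\sum_{w>Q}e^{-w/q}\le e^{-q}.$$

For basic flows, omit Step 5, apply Step 6 to $f_u$, and split each flow into times of at most one. ∎

### B.2 Warps with Few Pieces

**Lemma 9.** *Suppose that a warp has at most $q$ tame pieces and Lipschitz constant at most $e^q$. Then it is within $e^{-q}$ of a composition of at most $q^C$ layers of width two. The same holds with basic flows.*

*Proof.* Call $f$ *moderate* at a point if $|f^{(j)}|\le(qj)^{Cj}$ there for every $j\ge1$. By the Leibniz and Faà di Bruno formulas, this property is preserved, with a larger $C$, by:

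- composition;
- products and quotients of functions whose sizes lie between $q^{-C}$ and $q^C$;
- inversion, when $f'\ge q^{-C}$.

Each function below is built with a bounded number of these operations.

**Step 1: Moderate warps.** Suppose that $g=\mathrm{Id}+v$ is moderate on $\mathbb R$, with $1/2\le g'\le2$. We approximate it within $e^{-q^2}$ at cost $q^C$.

Put $g_\tau=\mathrm{Id}+\tau v$. Then $g$ is the composition of the $R$ maps
$$g_{\tau+1/R}\circ g_\tau^{-1}=\mathrm{Id}+R^{-1}v\circ g_\tau^{-1},\qquad\tau=0,\tfrac1R,\dots,1-\tfrac1R.$$
The functions $v\circ g_\tau^{-1}$ are odd, periodic and moderate. Integrating by parts $q^3$ times shows that they are within $e^{-q^3}$ of their Fourier truncations at a degree $q'$ with $q^3\le q'\le q^C$.

Take $R$ to be a large power of $q'$, and apply Lemma 8 with $q'$ to each truncated factor. The partial compositions in (6) are 4-Lipschitz. The total error is therefore at most $4e^{-q^3}+4Re^{-q'}\le e^{-q^2}$.

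**Step 2: Very small slopes.** Suppose that a warp $\chi$ is smooth on $\mathbb R$ and satisfies
$$e^{-Cq}\le\chi'\le q^C,\qquad|\chi^{(j+1)}|\le(qj)^{Cj}\chi'\quad(j\ge1). \tag{12}$$
We show that $\chi$ and $\chi^{-1}$ are compositions of $O(q)$ warps of the kind in Step 1.

Let $\theta(u)=\int_0^u\kappa(x/2)\,dx$. On $[0,\infty)$ this function is concave and nondecreasing. It equals $u$ on $[0,1]$ and is constant on $[2,\infty)$. Put $u_k=2^k\chi'/\sup\chi'$, and let $b_k$ be the mean of $\theta(u_k)$. Let $\chi_k$ be the warp with derivative $\theta(u_k)/b_k$.

Then $\chi_0=\chi$, and $\chi_k=\mathrm{Id}$ for some $k=O(q)$. Also, $q^{-C}\le b_k\le2$ and $1\le b_{k+1}/b_k\le2$. We have
$$(\chi_{k+1}\circ\chi_k^{-1})'\circ\chi_k=\frac{b_k}{b_{k+1}}\,\frac{\theta(2u_k)}{\theta(u_k)}\in[1/2,2].$$
This expression is locally constant where $u_k\notin[1/2,2]$. At all other points, $u_k$ and $\chi_k$ are moderate by (12), and $\chi_k'\ge1/4$. Thus $\chi_{k+1}\circ\chi_k^{-1}$ and its inverse are moderate everywhere.

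**Step 3: Parametrizing the graph.** Let $g$ be the warp in the statement. Let $I_1,\dots,I_m$ be its tame pieces, with midpoints $c_i$. Divide $[0,\pi]$ into $m$ equal cells. On the $i$-th cell, with increasing affine coordinate $u\in[-1,1]$, define
$$x=c_i+\tfrac12|I_i|\tanh(3qu),\qquad y=g(x).$$
Put $\eta=e^{-3q}$. Let $\chi_x$ and $\chi_y$ be the warps whose derivatives are proportional to $\kappa(u)\dot x+\eta$ and $\kappa(u)\dot y+\eta$, where dots denote derivatives in $t$.

The range $|u|\le1/2$ covers all but a fraction $O(\eta)$ of $I_i$. By tameness, the same holds for $g(I_i)$. Hence $|\chi_x-x|+|\chi_y-y|\le C\eta$, and
$$\|g-\chi_y\circ\chi_x^{-1}\|_\infty\le Ce^q\eta.$$

Both $\dot x$ and $\dot y$ are at most $Cq^2$, and at most $Cq^2\eta$ where $|u|\ge1/2$. About each point of a cell, they extend holomorphically to a disc of radius $c/q^2$, with modulus at most a constant times their value at the center. Cauchy's estimates now give (12) for $\chi_x$ and $\chi_y$. Their derivatives are constant near the cell boundaries, so both maps are smooth on $\mathbb R$.

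Apply Step 1 to the $O(q)$ factors supplied by Step 2. By (6), this adds an error of at most $2^{Cq}e^{-q^2}$. The total error is below $e^{-q}$. ∎

### B.3 Running Narrow Networks in Parallel

For warps $g_1,\dots,g_m$, let $g_1\oplus\dots\oplus g_m$ act on the $i$-th of $m$ equal cells as an affinely rescaled copy of $g_i$.

**Lemma 10.** *There is $C_2$ such that the following holds. If $m\le e^q$ and each $g_i$ satisfies the hypotheses of Lemma 9, then $g_1\oplus\dots\oplus g_m$ is within $2e^{-q}$ of a composition of at most $q^{C_2}$ layers of width $mq^{C_2}$.*

*Proof.* Replace each $g_i$ by the composition of basic flows from Lemma 9. Insert flows of time zero so that all these compositions have the same length and alternate between $e_1$ and $e_2$.

Basic flows have bounded Lipschitz constants. By (6), it is enough to approximate each map $\bigoplus_i\exp(\alpha_ie_w)$ within $e^{-q'}$, where $q'$ is a large power of $q$. Moreover,
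$$\exp(\alpha e_2)=\exp(2\alpha e_1)\oplus\exp(-2\alpha e_1).$$
After renaming $q'$ as $q$, it remains to approximate $\bigoplus_{i\le m}\exp(\alpha_ie_1)$ within $e^{-q}$, where $|\alpha_i|\le2$ and $m\le2e^q$.

In the coordinate $\tau=\log\tan(t/2)$, the flow $\exp(\alpha e_1)$ is translation by $\alpha$. Put $\delta=e^{-2q}$. Let $h$ be the warp equal to $\pi/2+\delta\tau$ where $|\tau|\le2q$, and affine on the two remaining intervals. Let
$$k_\alpha(t)=t+\delta\alpha\,\kappa(t-\pi/2),\qquad0\le t\le\pi.$$
Then $h^{-1}\circ k_\alpha\circ h=\exp(\alpha e_1)$ where $|\tau|\le2q-2$. By monotonicity, these two warps differ by at most $Ce^{-2q}$ everywhere. Both $h$ and $h^{-1}$ have Lipschitz constant at most $Ce^{2q}$. It therefore suffices to approximate each of
$$h\oplus\dots\oplus h,\qquad\bigoplus_ik_{\alpha_i},\qquad h^{-1}\oplus\dots\oplus h^{-1}$$
within $e^{-4q}$.

**The outer maps.** On their middle intervals, $h'=\delta/\sin t$ and $(h^{-1})'=\delta^{-1}\operatorname{sech}((t-\pi/2)/\delta)$. Both warps therefore have $O(q)$ tame pieces. Lemma 9, applied with $Cq$, approximates them by $q^C$ layers of width two.

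If $f$ is a layer of width two, then $f(mt)/m$ is a layer of width $2m$ with the same $\ell_1$ norm. This rescaling respects composition. Since $h(\pi-t)=\pi-h(t)$, the map $h(mt)/m$ equals $h\oplus\dots\oplus h$. The same holds for $h^{-1}$.

**The middle map.** Write $\bigoplus_ik_{\alpha_i}=t+\sum_{w\ge1}a_w\sin(wt)/w$. Integration by parts gives
$$|a_w|\le C\delta,\qquad|a_w|\le\delta(Cj)^{2j+2}(m/w)^j\quad(j\ge1).$$
Use the first bound for $w\le m$, and the second with $j=2$ for $w>m$. This gives $\sum_w|a_w|\le C\delta m<1$. Taking $j=5q$ shows that truncation at $w=mq^3$ costs at most $e^{-4q}$. One admissible layer is therefore enough. ∎

### B.4 Proof of Theorem 1(b)

By linear interpolation, we may assume that $n\le2L$.

**Step 1: Tame pieces.** Mark the knots of $g$ and the real parts of the zeros of the derivatives of its nonconstant pieces. Set aside the $O(n)$ grid cells within one grid step of a marked point.

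On what remains, each measure $\nu_\zeta$ has mass at most $C\ell$. Cut the remainder into $O(n\ell)$ intervals on which $\sum_\zeta\nu_\zeta\le c_0$, where the sum runs over the zeros belonging to the relevant piece. Since $g''/g'=\sum_\zeta(z-\zeta)^{-1}$ on a nonconstant piece, (1) shows that $g$ is tame on these intervals.

Replace $g$ by its chord on every cell that was set aside or contains a cut. The grid values are unchanged. The new warp has at most $\min\{Cn\ell,L\}$ tame pieces, with knots on the grid.

Now replace $g$ by $(1-\varepsilon)g+\varepsilon\,\mathrm{Id}$. This preserves tameness, because $\operatorname{Re}g'\ge0$ on each disc. Bisect some pieces once so that their number $m$ is a power of two. All pieces and their images have length at least $e^{-C\ell}$.

**Step 2: Factorization into direct sums.** Let $\chi_1$ and $\chi_2$ be the piecewise affine warps that send the $m$ equal cells to the pieces of $g$ and to their images, respectively. Then
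$$g=\chi_2\circ(g_1\oplus\dots\oplus g_m)\circ\chi_1^{-1},$$
where each $g_i$ is tame on $[0,\pi]$.

Suppose that an increasing warp $\chi$ is affine on $2^j$ equal cells, and let $\chi^\flat$ be its linear interpolant on the $2^{j-1}$ coarser cells. Then $(\chi^\flat)^{-1}\circ\chi$ is a direct sum of warps with two affine pieces. Iterate this observation for $\chi_1$ and $\chi_2$.

It follows that $g$ is a composition of $O(\ell)$ direct sums. Each has at most $m$ summands, and each summand has at most two tame pieces and Lipschitz constant at most $e^{C\ell}$. Take $q=\lceil C\ell^2\rceil$ with $C$ large. By (6), it suffices to approximate each direct sum $G$ within $e^{-q/2}$.

**Step 3: Batches.** Split the cells of $G$ into batches of at most $b$ consecutive cells. Let $G_j$ equal $G$ on the $j$-th batch and the identity elsewhere. Then $G$ is the composition of the $G_j$. Their supports have disjoint interiors, so all partial compositions are $e^{C\ell}$-Lipschitz.

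If $W<4q^{C_2}$, take $b=1$. Each $G_j$ has at most four tame pieces, and Lemma 9 applies at width two.

Otherwise, take $b=\min\{m,\lfloor W/q^{C_2}\rfloor-2\}$. Write
$$G_j=\omega^{-1}\circ(\mathrm{Id}\oplus f_1\oplus\dots\oplus f_{b'}\oplus\mathrm{Id})\circ\omega,$$
where $f_1,\dots,f_{b'}$ are the summands in the batch. Omit an outer identity if the batch reaches that end of $[0,\pi]$. The warp $\omega$ has at most three affine pieces, and $\omega^{\pm1}$ are $e^{C\ell}$-Lipschitz. Apply Lemma 9 to $\omega^{\pm1}$ and Lemma 10 to the middle map. All the layers have width at most $W$.

In both cases, a batch costs at most $q^C$ layers, and there are at most $(1+m/W)q^C$ batches. The error for $G$ is at most $e^{C\ell-q}\le e^{-q/2}$. Since $m\le Cn\ell$, the total depth is at most $C(1+n/W)\ell^C$. Identity layers fill any remaining depth. ∎

## C PROOFS OF THE REMAINING RESULTS

### C.1 Proof of Proposition 2

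Work on $[0,\pi]$, and let $g(t)=t+a\sin t$ with $|a|\le1$. Concavity of the sine gives
$$\sin g(t)\le\sin t+a\sin t\cos t=g'(t)\sin t.$$
Thus $g$ never shortens an interval for the metric $dt/\sin t$, and neither does a composition $\psi$ of such maps.

Back on $[0,1]$, this forces $\psi(1/4)\le1/4$ or $\psi(3/4)\ge3/4$. The target moves both points towards $1/2$ by $1/(2\pi)$. ∎

### C.2 Proof of Corollary 3

Part (a) follows by applying Theorem 1(a) and then Theorem 1(b), each with accuracy $\varepsilon/2$.

For (b), fix the degrees of a spline and the assignment of grid points to its pieces. This shows that the grid restrictions of $\mathcal S_n$ lie in at most $(CL)^n$ linear spaces of dimension at most $n$. In each space, the sup-norm unit ball has an $\varepsilon/2$-net of cardinality at most $(C/\varepsilon)^n$. Take $n=O(DW\ell^2)$ as in Theorem 1(a). ∎

### C.3 Proof of Corollary 4

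DeVore (1977) proves that, for $n>k$, a nondecreasing $g\in C^k[0,1]$ is within $C_kn^{-k}\omega(g^{(k)},1/n)$ of a nondecreasing polynomial of degree at most $n$. Here $\omega$ is the modulus of continuity. After an affine correction of the endpoint values, this gives
$$E_n(g)\le Cn^{-r}\qquad(g\in\mathcal H^r,\ n\ge2). \tag{13}$$
Apply Theorem 1(b) with $L=\lceil M^r\rceil$, $\varepsilon=M^{-r}$ and $n=\lfloor M/(2C\ell^C)\rfloor$. By monotonicity, passing from the grid to the whole interval adds at most $\operatorname{Lip}(g)/L$. This proves the upper bound.

For the lower bound, add to the identity $k$ disjoint smooth bumps of width $1/k$ and height $\pm ck^{-r}$. For small $c$, the resulting $2^k$ maps belong to $\mathcal H^r$. They are $2ck^{-r}$-separated on the grid with $L=2k$. If all of them were within $ck^{-r}/4$ of $\Psi_{D,W}$, Corollary 3(b) would give $k\le CM(\log k)^3$. This fails when $k$ is a large multiple of $M(\log M)^3$.

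Finally, an analytic warp with positive derivative has finitely many tame pieces. Apply Lemma 9 with $q=\lfloor D^{1/C}\rfloor$. ∎

### C.4 Proof of Theorem 5

**A comparison point.** Apply Theorem 1(b) with $\varepsilon=T^{-C}$. It replaces each true warp by an element of $\Psi_{D,W}$ with grid error at most $E_n(\psi_{*k}^s)+2\varepsilon$. Keep $Z_*$ and $\Phi_*$, and call the reconstruction $\bar X$. We may assume that $\Lambda\le2L\sqrt P$. Since occurrences do not overlap and $\sigma\ge1/T$,
$$\|\bar X-X_*\|_2^2\le2\Lambda^2L\sum_{s,k}p_k^sE_n(\psi_{*k}^s)^2+\sigma^2. \tag{14}$$

**Nets.** There are at most $T^j$ activation supports of size $j$. On each, the reconstruction is $T^C$-Lipschitz in the amplitudes, the atom entries and the grid values of the warps. By Corollary 3(b), the reconstructions with $\|Z\|_0=j$ have a Euclidean $\sigma/T$-net of log-cardinality at most
$$H_j=C(j+KLP)\log T+C\,SK\,DW(\log T)^3.$$

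**The noise.** For any fixed $X$ and $u>0$, with probability at least $1-e^{-u}$,
$$2\sigma\langle\xi,X-\bar X\rangle\le\tfrac18\|X-\bar X\|_2^2+16\sigma^2u.$$
Take a union bound over the nets and over $0\le j\le T$. Markov's inequality also gives $\mathbb P(\|\xi\|_2>2T)\le1/(4T)$. Hence, with probability at least $1-1/T$ and with $\hat\jmath=\|\hat Z\|_0$,
$$2\sigma\langle\xi,\hat X-\bar X\rangle\le\tfrac38\|\hat X-X_*\|_2^2+\tfrac38\|\bar X-X_*\|_2^2+C\sigma^2H_{\hat\jmath}.$$

**Conclusion.** Minimality of $\hat X$ gives
$$\|\hat X-X_*\|_2^2+\lambda\hat\jmath\le\|\bar X-X_*\|_2^2+\lambda\|Z_*\|_0+2\sigma\langle\xi,\hat X-\bar X\rangle.$$
The penalty $\lambda\hat\jmath$ absorbs the part of $C\sigma^2H_{\hat\jmath}$ that depends on $\hat\jmath$. Rearranging and using (14) proves the bound. If $Z=Z_*$ is fixed, the penalties cancel and the activations need no net. ∎

### C.5 Proof of Corollary 6

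The loss equals $\|\hat X-X_*\|_2^2/(SpL)$, and the chosen architecture satisfies $DW\le Cn(\log T)^C$. Apply Theorem 5, using (13) or the identity $E_{2L}=0$. The loss never exceeds $4P$, so the exceptional event contributes at most $4P/T\le4/(Sp)$ to its expectation. For an arbitrary warp, linear interpolation at preimages of equally spaced levels gives $E_n\le C/n$, which replaces (13).

For the lower bound, take the known atom whose first channel is $(i/L)_i$ and whose other channels vanish. Put
$$k=\big\lceil c\min\{(pL)^{1/(2r+1)},L\}\big\rceil.$$
For each individual, add to the identity $k$ disjoint rescaled copies of $\kappa$ that fill $[1/4,3/4]$, with heights $\pm c\sqrt{k/(pL)}$. For small $c$, these warps belong to $\mathcal H^r$.

Each bump covers of order $L/k$ grid points. Changing one sign therefore gives a Kullback–Leibler divergence bounded by a small constant, and a squared distance of order $1/p$ between the personalized atoms. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when such neighboring divergences are bounded, every estimator misidentifies a constant fraction of the signs in worst-case expectation. There are $Sk$ signs, so the risk is at least
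$$\frac c{SL}\cdot\frac{Sk}p\ge c\min\Big\{(pL)^{-\frac{2r}{2r+1}},\frac1p\Big\}.\qquad∎$$
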